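# A Counting Proof That Noiseless M-SBL Has a Unique Stable Fixed Point for Sparse Orthogonal Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—A theorem of Wipf and Rao concerns the noiseless multiple response sparse Bayesian learning (M-SBL) iteration. If the nonzero rows of the sparsest solution are orthogonal and number fewer than the dictionary spark minus one, then there is exactly one stable fixed point, and it returns that solution. We give a short proof that uses no cost function, no vanishing-noise limit, and no convergence theory for the EM algorithm. At a wrong fixed point, a rank count identifies a hyperparameter that must grow. At the right one, a single inequality gives stability. The argument covers the EM and MacKay updates together. Under the same hypotheses, a separate argument shows that the EM update converges to the right fixed point from every positive initialization.**

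***Index Terms*—Automatic relevance determination, fixed points, multiple response models, simultaneous sparse approximation, sparse Bayesian learning.**

## I. Introduction

Consider $L$ noiseless responses that are built from the same few columns of a dictionary, so that

$$T=\Phi W_0. \tag{1}$$

Here $T\in\mathbb R^{N\times L}$ holds the responses, $\Phi=[\phi_1,\dots,\phi_M]\in\mathbb R^{N\times M}$ is the dictionary, and $W_0$ is a solution with the fewest nonzero rows. These rows are called the *active sources*. The M-SBL algorithm of Wipf and Rao [1] searches for $W_0$ by giving each row a variance and updating the variances repeatedly. A variance that equals zero stays zero, so the iteration has unwanted fixed points. Theorem 1 of [1] states that all of them are unstable when the active sources are orthogonal and sufficiently few.

### A. Problem Statement

Let $S$ index the active sources, let $D=|S|$, and let $g_i$ be the squared Euclidean norm of the $i$th row of $W_0$, divided by $L$. Thus $g\in\mathbb R_+^M$ has support $S$. Write $\operatorname{spark}(\Phi)$ for the size of a smallest linearly dependent set of columns. We assume throughout the two hypotheses of [1, Theorem 1]:

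- **(A1)** $D<\operatorname{spark}(\Phi)-1\le N$. In particular, any $D+1$ columns of $\Phi$ are independent.
- **(A2)** The active sources are orthogonal, i.e., $W_0W_0^T=L\operatorname{diag}(g)$.

The iteration acts on vectors $\gamma\in\mathbb R_+^M$, and neighborhoods are relative to this closed orthant. A fixed point is *stable* if, for each of its neighborhoods, all trajectories that start close enough to the point remain in that neighborhood. Otherwise it is *unstable*. The goal is to show that $g$ is the only stable fixed point and that it yields $W_0$.

### B. Summary

Section II discusses earlier work. Section III puts the two M-SBL update rules in a common form. Section IV proves the theorem. Its main step finds $D$ numbers, one for each active source, whose sum is at least $D+1$ at any wrong fixed point that fits the data. One of them exceeds one, and this forces the corresponding variance to grow.

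Section IV also gives two supplements on which the main proof does not depend. One relates the result to the M-SBL cost function. The other, proved in the Appendix, is convergence of the noiseless EM rule from every positive initialization under (A1) and (A2).

## II. Existing Approaches

In [1], stable fixed points are related to local minima of a marginal likelihood cost through the descent property of EM, and the proof of the theorem is deferred to Wipf's dissertation [2]. We were unable to consult [2]. We therefore cannot offer a line-by-line comparison with it or exclude overlap in individual steps. We know of no other complete proof of the noiseless statement.

Two short arguments are available for the cost function. The first uses its convexity in the inverse covariance [5], [6]. As given there, it assumes positive noise and that the matrices $\phi_i\phi_i^T$ generate the whole positive semidefinite cone. The second, which we regard as folklore, differentiates the noiseless cost in the direction $g-\gamma$. With $C=\Phi\operatorname{diag}(\gamma)\Phi^T$ and $R=TT^T/L$, the derivative is $-L\|C^{-1/2}RC^{-1/2}-I\|_{\mathcal F}^2$, provided that $C$ is invertible.

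Neither argument proves the theorem by itself. The matrix $C$ is singular at $g$ and at every fixed point with fewer than $N$ nonzero entries, and the noiseless cost is undefined there. One must also pass from statements about minima to statements about trajectories, for an update that is not everywhere continuous. The proof below avoids both tasks by following the update directly.

Other work treats support recovery with more sources than sensors [7], [8], or convergence to stationary points when the noise variance is positive [9], [10].

Several of our ingredients are known. The quantities $H_{ii}$ and $q_i$ below are versions of those used by Faul and Tipping [11], and the updates are expressed through them in [9], [10]. The Cauchy–Schwarz bound on $H_{jj}$ is the one behind Capon's beamformer [12], whose connection with SBL is discussed in [9]. The observation that no inactive column lies in the span of the active ones underlies MUSIC-type recovery [13]. What we add is the counting and escape argument, the stability inequality (11), and the argument in the Appendix.

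## III. The M-SBL Iteration

### A. Update Rules

Let $\Gamma=\operatorname{diag}(\gamma)$, and let $\dagger$ denote the pseudo-inverse. The noiseless posterior moments in [1] are

$$\mathcal M=\Gamma^{1/2}(\Phi\Gamma^{1/2})^\dagger T,\qquad \Sigma=\big[I-\Gamma^{1/2}(\Phi\Gamma^{1/2})^\dagger\Phi\big]\Gamma. \tag{2}$$

With $\mu_{i\cdot}$ the $i$th row of $\mathcal M$, the next iterate is given by the EM rule or by the MacKay rule [3], [4]:

$$\gamma_i^+=\tfrac1L\|\mu_{i\cdot}\|^2+\Sigma_{ii}\qquad\text{or}\qquad \gamma_i^+=\frac{\frac1L\|\mu_{i\cdot}\|^2}{1-\Sigma_{ii}/\gamma_i}. \tag{3}$$

If $\gamma_i=0$, then $\gamma_i^+=0$. This is automatic for the first rule and is the usual pruning convention for the second.

### B. A Common Form

Define

$$C=\Phi\Gamma\Phi^T,\qquad H=\Phi^TC^\dagger\Phi,\qquad q_i=\sum_{j\in S}g_jH_{ij}^2 .$$

The matrix $H$ is symmetric, and the range of $C$ is the span of the $\phi_i$ with $\gamma_i>0$. The relations $C^\dagger CC^\dagger=C^\dagger$ and $\operatorname{tr}(C^\dagger C)=\operatorname{rank}C$ give

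$$\sum_l\gamma_lH_{li}^2=H_{ii},\qquad \sum_i\gamma_iH_{ii}=\operatorname{rank}C. \tag{4}$$

If $\gamma_i>0$, then also

$$\phi_i=CC^\dagger\phi_i=\sum_l\gamma_lH_{li}\,\phi_l. \tag{5}$$

In that case some $\gamma_lH_{li}$ is nonzero, so (4) gives $H_{ii}>0$. It also gives $\gamma_iH_{ii}^2\le H_{ii}$. Hence $0<\gamma_iH_{ii}\le1$.

Since $B^\dagger=B^T(BB^T)^\dagger$ for every matrix $B$, the moments (2) are $\mathcal M=\Gamma HW_0$ and $\Sigma=\Gamma-\Gamma H\Gamma$. By (A2), $\frac1L\|\mu_{i\cdot}\|^2=\gamma_i^2q_i$. For $\gamma_i>0$, the rules (3) therefore read

$$\gamma_i^+=\gamma_i^2q_i+\gamma_i(1-\gamma_iH_{ii})\qquad\text{or}\qquad\gamma_i^+=\frac{\gamma_i^2q_i}{\gamma_iH_{ii}}. \tag{6}$$

Both have the form

$$\gamma_i^+=\gamma_i+\alpha_i\gamma_i^2\,(q_i-H_{ii}),\qquad \alpha_i\ge1, \tag{7}$$

with $\alpha_i=1$ for EM and $\alpha_i=1/(\gamma_iH_{ii})$ for MacKay.

## IV. Analysis

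### A. Uniqueness of the Stable Fixed Point

The following statement contains [1, Theorem 1]. It covers every fixed point in the closed orthant, including those whose posterior mean does not fit the data.

*Theorem 1:* Assume (A1) and (A2), and use the noiseless moments (2) with either rule in (3).

1. The vector $g$ is a fixed point, and $\mathcal M=W_0$ there.
2. Every other fixed point is unstable. Specifically, it has a neighborhood $U$ and an index $j\in S$ such that every trajectory starting in $U$ with $\gamma_j>0$ leaves $U$.
3. The fixed point $g$ is stable, and trajectories starting sufficiently near it converge to it geometrically.

*Proof of 1):* Let $\gamma$ have support exactly $S$. By (5) and (A1), for $i,j\in S$ the number $\gamma_jH_{ji}$ is one if $i=j$ and zero otherwise. Hence $\mathcal M=\Gamma HW_0=W_0$, and (6) gives $\gamma^+=g$. So $g$ is a fixed point, and it is the only one with support $S$.

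*Proof of 2):* Consider a fixed point other than $g$. We claim that there are $j\in S$ and $v\in\mathbb R^N$ such that

$$g_j(\phi_j^Tv)^2>v^TCv. \tag{8}$$

If some $\phi_j$ with $j\in S$ lies outside the range of $C$, take $v$ to be its projection onto the null space of $C$.

Otherwise, the range of $C$ contains these $D$ independent columns. The support of the fixed point is then not a proper subset of $S$, and by part 1) it is not $S$. So it contains an index outside $S$, and (A1) gives $\operatorname{rank}C\ge D+1$. At a fixed point, (7) forces $\gamma_iq_i=\gamma_iH_{ii}$ for all $i$. Using both identities in (4),

$$\sum_{j\in S}g_jH_{jj}=\sum_i\gamma_iq_i=\sum_i\gamma_iH_{ii}=\operatorname{rank}C\ge D+1. \tag{9}$$

The first sum has only $D$ terms, so $g_jH_{jj}>1$ for some $j\in S$. The vector $v=C^\dagger\phi_j$ has $\phi_j^Tv=v^TCv=H_{jj}$, which proves the claim.

Now fix $j$ and $v$. Since $C$ is continuous in $\gamma$, there are $c>1$ and a bounded neighborhood $U$ of the fixed point on which $c\,v^TCv<g_j(\phi_j^Tv)^2$. Let $\gamma\in U$ have $\gamma_j>0$. Then $\phi_j^Tv=(C^\dagger\phi_j)^TCv$, and the Cauchy–Schwarz inequality gives

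$$c\,v^TCv<g_j(\phi_j^Tv)^2\le g_jH_{jj}\;v^TCv .$$

Thus $g_jH_{jj}>c$. Because $q_j\ge g_jH_{jj}^2$, it follows that

$$q_j-H_{jj}\ge H_{jj}(g_jH_{jj}-1)\ge\eta,\qquad \eta\triangleq c(c-1)/g_j>0. \tag{10}$$

By (7), $\gamma_j^+\ge\gamma_j+\eta\gamma_j^2$. A trajectory that stayed in $U$ would have $\gamma_j\to\infty$, which is impossible.

*Proof of 3):* Put $\delta=\max_{i\notin S}\gamma_i$. By (A1), there is $s>0$ such that $\|\Phi x\|^2\ge s\|x\|^2$ whenever $x$ has at most $D+1$ nonzero entries. Let $\kappa=\|\Phi\|_2^2/s\ge1$.

For any $i$ with $\gamma_i>0$, move the terms of (5) indexed by $S$ to the left side. That side now involves at most $D+1$ columns. By (4), the right side has squared norm at most $\|\Phi\|_2^2\sum_{l\notin S}\gamma_l^2H_{li}^2\le\|\Phi\|_2^2\,\delta H_{ii}$. Writing $e_i$ for the coordinate vectors, we obtain

$$\Big\|e_i-\sum_{j\in S}\gamma_jH_{ji}\,e_j\Big\|^2\le\kappa\delta H_{ii}. \tag{11}$$

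Suppose that $g_j/2\le\gamma_j\le2g_j$ for all $j\in S$ and that $\delta$ is small. The required smallness and all constants below depend only on $\Phi$ and $g$.

For $i\in S$ we have $H_{ii}\le1/\gamma_i\le2/g_i$. So (11) says that the matrix $(\gamma_jH_{ji})_{j,i\in S}$ equals $I+O(\sqrt\delta)$. Hence $\gamma_jH_{jj}=1+O(\sqrt\delta)$ and $\gamma_j^2q_j=g_j+O(\sqrt\delta)$ for $j\in S$. By (6), there is a constant $K>0$ with

$$|\gamma_j^+-g_j|\le K\sqrt\delta\qquad(j\in S). \tag{12}$$

For $i\notin S$ with $\gamma_i>0$, (11) reads $1+\sum_{j\in S}\gamma_j^2H_{ji}^2\le\kappa\delta H_{ii}$. This gives $H_{ii}\ge1/(\kappa\delta)$. It also gives $q_i\le H_{ii}/2$, because $2\kappa\delta g_j\le\gamma_j^2$ for small $\delta$. By (7),

$$\gamma_i^+\le\gamma_i-\frac{\gamma_i^2}{2\kappa\delta}\le\Big(1-\frac1{2\kappa}\Big)\delta, \tag{13}$$

where the last step holds because $t-t^2/(2\kappa\delta)$ increases on $[0,\delta]$. The final bound is trivial when $\gamma_i=0$.

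For every small $r>0$, (12) and (13) show that the neighborhood

$$\{\gamma:\ \delta\le r^2,\ \ |\gamma_j-g_j|\le Kr\ \text{ for all } j\in S\}$$

of $g$ is mapped into itself. This proves stability. Within such a neighborhood, $\delta$ decays geometrically by (13), and then so does $|\gamma_j-g_j|$ by (12). ∎

The proof also applies to complex data, with conjugate transposes and squared moduli in place of transposes and squares.

### B. Relation to the Cost Function

The discussion in [1] also interprets the theorem in terms of the cost

$$\mathcal L(\gamma)=L\log|\Sigma_t|+\operatorname{tr}(T^T\Sigma_t^{-1}T),\qquad\Sigma_t=\sigma^2I+C .$$

Wherever $\Sigma_t$ is invertible, $\partial\mathcal L/\partial\gamma_j=L(H_{jj}-q_j)$, with $\Sigma_t^{-1}$ replacing $C^\dagger$ in the definition of $H$. The strict inequality (8) survives the replacement of $C$ by $\Sigma_t$ when $\sigma^2$ is small. The derivation of (10) then gives $\partial\mathcal L/\partial\gamma_j<0$ nearby.

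Each noiseless fixed point other than $g$ therefore has a neighborhood that contains no local minimum of $\mathcal L$ for any sufficiently small $\sigma^2>0$. The same holds for $\sigma^2=0$ wherever the cost is defined.

### C. Global Convergence of the EM Rule

A unique stable fixed point need not attract distant trajectories. For the EM rule, the first equality in (9), which holds at every $\gamma$, leads to this stronger conclusion.

*Theorem 2:* Assume (A1) and (A2), and use the noiseless moments (2) with the EM rule. If initially $\gamma_j>0$ for all $j\in S$, then $\gamma\to g$ and $\mathcal M\to W_0$.

*Proof:* See the Appendix. ∎

The condition on the initialization is necessary, since zeros persist. It is met by the standard choice $\gamma=\mathbf 1$.

## V. Conclusion

Under the spark and orthogonality hypotheses of Wipf and Rao, the stability of every noiseless M-SBL fixed point can be decided from the update itself. The count (9) produces a growing hyperparameter near each wrong fixed point that fits the data, and a null vector does so near the others. Inequality (11) makes the right fixed point attracting. These arguments apply to both update rules. Global convergence has been proved here only for the EM rule.

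## Appendix: Proof of Theorem 2

We track a divergence-like potential between the solution and the iterate, in the spirit of Csiszár and Tusnády [14]. For $\varepsilon>0$, let

$$V(\gamma)=\sum_{j\in S}\frac{g_j}{\gamma_j}+\sum_{i=1}^M\log(\gamma_i+\varepsilon)\ \ge\ M\log\varepsilon .$$

*Change in one step.* For $j\in S$, put $h=\gamma_jH_{jj}\in(0,1]$. By (6), $\gamma_j^+\ge g_jh^2+\gamma_j(1-h)>0$, so $V$ is finite along the trajectory. The Cauchy–Schwarz inequality gives

$$\big(g_jh^2+\gamma_j(1-h)\big)\Big(\frac1{g_j}+\frac{1-h}{\gamma_j}\Big)\ge\big(h+(1-h)\big)^2=1,$$

and therefore

$$\frac{g_j}{\gamma_j^+}-\frac{g_j}{\gamma_j}\le1-g_jH_{jj}.$$

Next, put $b_i=\gamma_i^2/(\gamma_i+\varepsilon)$. From (7) and $\log(1+t)\le t$,

$$\log\frac{\gamma_i^++\varepsilon}{\gamma_i+\varepsilon}\le b_i(q_i-H_{ii})\le\gamma_iq_i-b_iH_{ii}.$$

We add these bounds. By (4), $\sum_i\gamma_iq_i=\sum_{j\in S}g_jH_{jj}$, so

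$$V(\gamma^+)-V(\gamma)\le D-\sum_ib_iH_{ii}. \tag{14}$$

*The iterates become nearly $D$-sparse.* Suppose that, for some $\tau>0$, every sufficiently late iterate has $D+1$ entries of size at least $\tau$. At such an iterate, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $C$, with orthonormal eigenvectors $u_n$. Then $\lambda_{D+1}\ge s\tau$, with $s$ and $\kappa$ as in Section IV-A. Since $b_i\ge0$ and $b_i\ge\gamma_i-\varepsilon$,

$$\sum_ib_iH_{ii}\ge\sum_{n=1}^{D+1}\frac1{\lambda_n}\sum_i(\gamma_i-\varepsilon)(u_n^T\phi_i)^2\ge(D+1)\Big(1-\frac{\varepsilon\kappa}{\tau}\Big).$$

Choose $\varepsilon=\tau/(2\kappa(D+1))$. By (14), $V$ eventually falls by at least $1/2$ at every step, contradicting its lower bound.

Hence the $(D+1)$th largest entry of the $k$th iterate $\gamma^{(k)}$ has lower limit zero. Along some subsequence, all entries outside a fixed set $A$ of $D$ indices tend to zero.

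*Identification of the limit.* Using the moments at $\gamma^{(k-1)}$, where $\Sigma$ is positive semidefinite, form

$$Z=\big[\mathcal M/\sqrt L,\ \Sigma^{1/2}\big],\qquad Z_0=\big[W_0/\sqrt L,\ 0\big].$$

The EM rule says that $\gamma_i^{(k)}$ is the squared norm of the $i$th row of $Z$. By (5), $\Phi\mathcal M=T$ and $\Phi\Sigma=0$. Thus $\Phi Z=\Phi Z_0$.

Along the subsequence, the rows of $Z$ outside $A$ tend to zero. The columns of $T$ therefore lie in the span of $\{\phi_i:i\in A\}$. By (A2), the columns of $T$ span the same space as $\{\phi_j:j\in S\}$, so (A1) forces $A=S$.

The columns indexed by $S$ are independent, so $\Phi(Z-Z_0)=0$ now gives $Z\to Z_0$. Hence $\gamma^{(k)}\to g$ along the subsequence, and part 3) of Theorem 1 extends this to the whole sequence. The rows of $Z$ outside $S$ then tend to zero along the whole sequence. As before, $Z\to Z_0$, and so $\mathcal M\to W_0$. ∎
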